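\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Sharp Limits for Rotationally Invariant Clustering\\ of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mitra showed that a rotationally invariant algorithm can cluster a well separated mixture of Bernoulli product distributions. We determine how far such algorithms can be improved, for each individual mixture in a high-dimensional class. There are $m$ samples in $\{0,1\}^n$ and a fixed number of clusters with fixed weights. Every feature and every center has average density $p\le 1/2$, and both $np/m$ and $mp$ exceed a power of $\log n$. We give an explicit measure of separation between centers. When it is of order $\log m$ for all pairs, exact clustering by an invariant algorithm has a sharp threshold where its minimum equals $8\log m$. The threshold is attained in polynomial time. For two clusters of equal weight and constant separation measure, we also find the limit of the best possible misclassification rate. The lower bounds allow unlimited computation and knowledge of the centers, and they hold even when many features are exact copies of the labels.
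\end{abstract}

\section{Introduction}

In this paper we find the exact limits of rotationally invariant clustering for a class of high-dimensional mixtures of discrete distributions. An algorithm is invariant if rotating all the samples together has no effect on its output. Spectral projection, $k$-means and distance-based linkage are of this kind.

Motivated by a conjecture of McSherry \cite{mcsherry}, Mitra \cite{mitra} gave an invariant algorithm for mixtures of Bernoulli product distributions. Suppose there are $m$ samples in dimension $n$, a fixed number of clusters with fixed weights, and no entry of a center exceeds $\sigma^2$. His algorithm recovers the clusters when the squared distances between centers are at least a constant times $\sigma^2(n/m+\log m)$. Unlike the combinatorial methods before it, it never looks at an individual coordinate.

How much can be achieved in this way on a given mixture? The usual minimax bounds do not say. They spread the difference between the centers thinly and randomly over all the coordinates, which makes the problem hard for every algorithm. But discrete data often have a few very informative features. An invariant algorithm sees the exact integer inner products of the samples, and these might give such features away. In low dimension they do.

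We show that in high dimension they do not. Assume that all features and all centers have average density $p\le1/2$, and that $np/m$ and $mp$ exceed a power of $\log n$. For two clusters of weights $w_1,w_2$ whose centers are at distance $\Delta$, the threshold for exact clustering by invariant algorithms is
\[
\Delta^2=p(1-p)\sqrt{\frac{8\,n\log m}{w_1w_2\,m}}\,,
\]
whatever the shape of the centers. So Mitra's term $n/m$ can be lowered to order $\sqrt{n\log m/m}$, and no further on any of these mixtures. Theorem~\ref{thm:exact} gives the threshold for any fixed number of clusters. For two clusters of equal weight, Theorem~\ref{thm:partial} gives the best misclassification rate when $\Delta^2$ is of order $p\sqrt{n/m}$. It is no better than guessing up to $\Delta^2=4p(1-p)\sqrt{n/m}$.

Here is an example. Take two clusters of equal weight. Let $d/2$ features be the indicator of the first cluster, let $d/2$ be the indicator of the second, and let the rest be fair coins. For $d\ge4$, searching for a repeated feature recovers the clusters with probability $1-n^22^{-m}$. Yet under the dimension condition above, with $d\sim\sqrt{n/m}$, no invariant algorithm asymptotically beats guessing.

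The difficulty is that $n$ may exceed $m$ by only logarithmic factors, while the Gaussian approximations of Gram matrices that we know of need about $m^3$ coordinates. We do not approximate the law of the inner products at all. We show instead that their \emph{likelihood ratio}, for one new sample, is that of a Gaussian shift (Lemma~\ref{lem:main}). An entropy argument shows that the uninformative features blur the inner products. This blur lets us move the signal out of the informative features and spread it over all of them, almost without changing what the algorithm sees.

Section~\ref{sec:model} gives the model, the results and related work. Section~\ref{sec:algorithm} describes the algorithm that attains the exact threshold. Section~\ref{sec:analysis} contains the proofs.

\section{Model}\label{sec:model}

Fix $k\ge2$ and positive weights $w_1,\dots,w_k$ summing to $1$. Constants may depend on these. All other parameters may vary as $m\to\infty$. The centers are $\mu_1,\dots,\mu_k\in[0,1]^n$. The labels $z_1,\dots,z_m$ are drawn independently according to the weights. Given the labels, the $n\times m$ matrix $A$ has independent $0/1$ entries, and its column $A_j$ has mean $\mu_{z_j}$. This is the model of \cite{mitra}, except that the cluster sizes are random. We call the columns samples and the rows features.

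\medskip
\noindent\textbf{Regularity condition:} For some $p\in(0,1/2]$,
\begin{equation}\label{eq:regular}
\sum_r w_r\mu_r=p\one,\qquad \mu_r\cdot\one=np\quad\text{for all } r.
\end{equation}

\noindent\textbf{Dimension condition:} For a sufficiently large absolute constant $C$,
\begin{equation}\label{eq:dimension}
np\ge m\log^Cn,\qquad mp\ge\log^Cn .
\end{equation}

The first condition says that all features have the same expected degree, and so do all samples. The centers need have no block structure. Mitra's $\sigma^2$ is of order $p$ here. Put $v=p(1-p)$ and
\[
\Lambda_{rs}=\frac{m}{nv^2}\sum_t w_t\big((\mu_r-\mu_s)\cdot\mu_t\big)^2,\qquad \Lambda=\min_{r\ne s}\Lambda_{rs}.
\]
For $k=2$ this is $\Lambda=w_1w_2m\Delta^4/(nv^2)$, where $\Delta=\|\mu_1-\mu_2\|$.

A randomized algorithm is \emph{invariant} if its output has the same law on $A$ as on $OA$, for every rotation $O$. As $n>m$, this means that it depends only on the Gram matrix $A^TA$. It may depend on the centers and weights in any way.

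\begin{theorem}\label{thm:exact}
Assume \eqref{eq:regular} and \eqref{eq:dimension}. Suppose that $\max_{r,s}\Lambda_{rs}=O(\log m)$ and $\Lambda/\log m\to c>0$.
\begin{itemize}
\item[(a)] If $c<8$, every invariant algorithm outputs the true partition with probability $o(1)$.
\item[(b)] If $c>8$, a polynomial-time invariant algorithm, given $k$, $p$ and $\max_r\|\mu_r-p\one\|$, outputs the true partition with probability $1-o(1)$.
\end{itemize}
\end{theorem}

Let $Z$ be standard normal, with distribution function $\Phi$, and let
\[
F(\gamma)=\E\tanh^2(\gamma+\sqrt\gamma Z)=\E\tanh(\gamma+\sqrt\gamma Z).
\]
This function is continuous, increasing and strictly concave, with $F(0)=0$ and $F'(0)=1$ \cite[Section 3.2]{dam}. Let $q_*(\lambda)\in[0,1)$ be the largest solution of $q=F(\lambda q)$. It is continuous in $\lambda$, and positive exactly when $\lambda>1$. For two clusters, the \emph{error} of a labeling is the fraction of wrong labels, minimized over the two ways of naming the clusters.

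\begin{theorem}\label{thm:partial}
Assume \eqref{eq:regular} and \eqref{eq:dimension}, with $k=2$ and $w_1=w_2$. Suppose that $m\Delta^4/(16nv^2)\to\lambda_0\in(0,\infty)$. Then the least expected error of an invariant algorithm tends to $\Phi\big(-\sqrt{\lambda_0q_*(\lambda_0)}\big)$. In particular it tends to $1/2$ if and only if $\lambda_0\le1$.
\end{theorem}

The algorithm with which we attain this error uses the parameters of the mixture and takes exponential time.

\begin{remark}
Some condition like \eqref{eq:dimension} is necessary. Take the example of the introduction with $d=2$ and $n=m/2$, and let $S$ be $A$ with its zeros changed to $-1$. Then $A^TA$ determines $S^TS$. With high probability, $n-1$ uniform sign vectors in $\mathbb R^m$ are linearly independent and span no sign vectors except themselves and their negatives \cite{odlyzko}. So $S^TS$ reveals the rows of $S$ up to sign, with multiplicities. Hence it reveals the clusters, although $\Lambda$ is constant.
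\end{remark}

\paragraph{Related Work.}
Seif and Chen \cite{seif} refined the analysis of Mitra's algorithm, keeping a term linear in $n/m$. For two symmetric spherical Gaussians, Ndaoud \cite{ndaoud} found the sharp minimax threshold for exact clustering. In our range of dimensions it agrees with Theorem~\ref{thm:exact} when the variance is $v$. For bipartite block models, the order $\sqrt{n\log m/m}$ was attained by Ndaoud, Sigalla and Tsybakov \cite{nst}, and Braun and Tyagi \cite{braun} extended this and proved a minimax lower bound. The fixed point equation in Theorem~\ref{thm:partial} is the one found by Deshpande, Abbe and Montanari \cite{dam} for a spiked Gaussian matrix. Thus the formulas are familiar. What is new is that they govern all invariant algorithms on each of our discrete mixtures, including mixtures that are trivial for other algorithms.

Lower bounds for invariant algorithms in supervised learning go back at least to Ng \cite{ng}; see \cite{ghosh} for recent work. They rotate one instance into many others, whereas a generic rotation of a Bernoulli mixture leaves our model. Perry, Wein, Bandeira and Moitra \cite{perry} showed that entrywise preprocessing can beat principal component analysis under non-Gaussian noise. Approximations of dense Gram matrices in total variation, or pointwise, appear in \cite{bubeck,brennan,davis}, for $n$ at least about $m^3$. Recovery from pairwise counts has also been studied for hypergraphs with edges of bounded size \cite{gaudio,bresler}.

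Our proofs borrow several tools. These are the control of shifts by entropy, familiar from random walks \cite{bdky}, the extraction of a Bernoulli part \cite{mcdonald}, linearity testing \cite{blr}, and the cavity method with revealed labels \cite{montanari}. The algorithm combines Mitra's two steps with Grothendieck's inequality, as used in \cite{guedon}, and leave-one-out refinement, as used in \cite{gao}.

\section{The Algorithm}\label{sec:algorithm}

Like Mitra's, the algorithm estimates centers by $k$-means and assigns an independent sample to the nearest one. The difference is that a sample is represented by its inner products with the other samples. Put
\[
G_{jl}=\frac{(A_j-p\one)\cdot(A_l-p\one)}{nv},\qquad \beta_{\max}=\max_r\frac{\|\mu_r-p\one\|^2}{nv}.
\]
Since $A_j\cdot\one=A_j\cdot A_j$, the matrix $G$ is a function of $A^TA$.

\begin{algorithm}[ht]
\caption{$\textsc{Cluster}(G,k)$}
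\begin{algorithmic}[1]
\FOR{each sample $j$}
\STATE Run \textsc{Centers} on $G$ with row and column $j$ deleted.
\STATE Add $j$ to the part whose center is nearest to $(G_{lj})_{l\ne j}$. Call this partition $\mathcal P_j$.
\ENDFOR
\STATE Number the parts of each $\mathcal P_j$ by their largest overlap with the parts of $\mathcal P_1$.
\STATE \textbf{return} the labeling that gives each $j$ its number in $\mathcal P_j$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Centers}(G,k)$}
\begin{algorithmic}[1]
\STATE Find the matrix $\hat B\succeq0$ with diagonal at most $\beta_{\max}$ that minimizes $\|G-\Id-\hat B\|_F$.
\STATE Run a constant-factor approximation algorithm for $k$-means on the columns of $\hat B$.
\STATE \textbf{return} the $k$ parts and their means.
\end{algorithmic}
\end{algorithm}

The first step of \textsc{Centers} is a convex program, and inverse polynomial accuracy is enough.

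\section{Analysis}\label{sec:analysis}

We allow \emph{blank} samples, with label $0$ and center $\mu_0=p\one$. Define
\begin{gather*}
\theta_i(r)=\frac{\mu_r(i)-p}{\sqrt v},\qquad
\vartheta_i^2=\sum_{r\ge1}w_r\theta_i(r)^2,\qquad
\omega_i(r)=1+\frac{1-2p}{\sqrt v}\theta_i(r)-\theta_i(r)^2,\\
\beta_{rs}=\frac1n\sum_i\theta_i(r)\theta_i(s),\qquad \beta=\frac1n\sum_i\vartheta_i^2,\qquad\lambda=nm\beta^2 .
\end{gather*}
Thus $v\omega_i(r)$ is the variance of feature $i$ under label $r$. By \eqref{eq:regular},
\[
\sum_rw_r\theta_i(r)=0,\quad\sum_i\theta_i(r)=0,\quad\vartheta_i\le1,\quad\vartheta_i=O(\sqrt v),\quad\omega_i(r)=O(1).
\]
Also $\theta_i(r)=O(\vartheta_i)$, $\beta_{rs}=O(\beta)$ and $\Lambda_{rs}=nm\sum_tw_t(\beta_{rt}-\beta_{st})^2$. Since $\beta_{rr}=\sum_sw_s(\beta_{rr}-\beta_{sr})$, we get $\lambda=\Theta(\max\Lambda_{rs})$. So $\lambda=O(\log m)$ in both theorems.

Put $\varepsilon=m/(np)$ and $D=\sqrt{n/m}$. The symbol $\lesssim$ hides a fixed power of $\log n$. We will use
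\[
n\beta\lesssim D,\qquad m\beta\lesssim1/D\le\sqrt\varepsilon,\qquad\beta/v\lesssim\sqrt\varepsilon .
\]
A quantity is \emph{small} if it is $\lesssim\varepsilon^{1/4}$. We take $C$ so large that all small quantities below are $o(\log^{-3}n)$. A quantity is \emph{negligible} if it is eventually below every fixed power of $1/n$.

\paragraph{One new sample.}
Let $X$ consist of $m$ ordinary samples, with labels $z$, followed by at most $m\log n$ blank ones. Let $M$ be the number of its columns and $x_i\in\{0,1\}^M$ its rows. By \eqref{eq:regular}, each $x_i$ has law $\Ber(p)^M$ once $z$ is averaged out. Put $\chi_{ij}=(x_{ij}-p)/\sqrt v$ and $\chi_i=(\chi_{ij})_{j\le m}$.

Let $H$ contain each feature independently with probability $\alpha\in[\log^{-2}n,1]$. For a new sample $u$, define
\[
Y=\sum_{i\in H}u_i(1,x_i)\in\mathbb Z^{M+1},\qquad
y=\frac1{\sqrt n}\sum_{i\in H}\frac{u_i-p}{\sqrt v}\chi_i,\qquad
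b_r=\sqrt n\,(\beta_{rz_j})_{j\le m}.
\]
When $\alpha=1$, the vector $Y$ is the new row of the Gram matrix. In general $y$ is a function of $Y$, $X$ and $H$. Note that $\|b_r\|_\infty=O(\sqrt{\lambda/m})$. Outside an event of negligible probability, the cluster sizes are $(1+o(1))w_tm$, and so $\|b_r-b_s\|^2=(1+o(1))\Lambda_{rs}$.

Let $P_r$ be the law of $Y$ given $(z,X,H)$, when $u$ has label $r\in\{0,\dots,k\}$. Call a row \emph{light} if it has at most $2mp/w_{\min}$ ones in the ordinary columns. A light row has $\|\chi_i\|_1=O(m\sqrt v)$ and $\|\chi_i\|^2=O(m)$.

\begin{lemma}\label{lem:moments}
There is an event $\cG$, determined by $(z,X,H)$ and failing with negligible probability, on which the following hold. All rows are light. Under each $P_r$, the mean of $y$ is at small distance from $\alpha b_r$, and its covariance is at small distance from $\alpha\Id$ in operator norm.
\end{lemma}

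\begin{proof}
Condition on $z$. Lightness follows from Chernoff's bound.

The mean of $y$ is $n^{-1/2}\sum_{i\in H}\theta_i(r)\chi_i$, which has expectation $\alpha b_r$. Each coordinate is a sum of independent terms of size $O(n^{-1/2})$ and total variance $O(\beta)$. By Bernstein's inequality the whole vector deviates by $\lesssim\sqrt{m\beta}+\sqrt{m/n}$.

The covariance is $n^{-1}\sum_{i\in H}\omega_i(r)\chi_i\chi_i^T$. The matrix $\E[\chi_i\chi_i^T\mid z]$ is $\mathrm{diag}(\omega_i(z_j))$ plus a matrix of norm $O(m\vartheta_i^2)$, and $\omega_i(\cdot)=1+O(\vartheta_i/\sqrt v)$. So the expected covariance is within $O(m\beta+\sqrt{\beta/v})$ of $\alpha\Id$. Discarding rows that are not light changes it negligibly, and leaves independent positive semidefinite terms of norm $O(m/n)$. The matrix Bernstein inequality \cite{tropp} bounds the deviation by $\lesssim\sqrt{m/n}$.
\end{proof}

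On $\cG$, if $\|a\|_\infty\lesssim m^{-1/2}$, then $a\cdot y$ is a sum of independent terms of size $\lesssim1/D$. So Bernstein's inequality and the central limit theorem apply uniformly to any bounded number of such linear forms.

The lower bounds need much more than this, since an algorithm need not be linear in $Y$. Define the measure
\[
Q_r=\exp\big(b_r\cdot y-\alpha\|b_r\|^2/2\big)\,P_0 .
\]

\begin{lemma}\label{lem:main}
For each $r$, the quantity $\E\big[1_{\cG}\,\|P_r-Q_r\|_1\big]$ is small.
\end{lemma}

We prove this after three more lemmas.

\paragraph{Smoothing.}
A \emph{noise row} is a pair $(x,u)$ made of $M+1$ independent $\Ber(p)$ bits. For $N$ independent noise rows, let $P^{(N)}$ be the law of the sum of the vectors $u(1,x)$, given all the $x$'s. For $x\in\{0,1\}^M$, let $T_x$ translate a function on $\mathbb Z^{M+1}$ by $(1,x)$, and put $\nabla_x=T_x-\Id$. Call $x$ \emph{typical} if its weight is within $\sqrt{Mp}\log n$ of $Mp$. A $\Ber(p)^M$ vector is atypical with negligible probability.

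\begin{lemma}\label{lem:entropy}
Let $N=\lceil M\log^4n/p\rceil$. For every typical $x$, we have $\E\|\nabla_xP^{(N)}\|_1\le1$.
\end{lemma}

\begin{proof}
For $a\in\mathbb Z^{M+1}$, let $\tau(a)$ be the expected $\ell_1$ distance between $P^{(N)}$ and its translate by $a$. Then $\tau$ is even, subadditive, and invariant under permutations of the last $M$ coordinates.

Take $N+1$ noise rows, with sum $V$, and condition on their $x$'s. The bits $u_i$ are independent, so
\[
\sum_i\MI(u_i;V)\le\Ent(V)\le(M+1)\log(N+2).
\]
By Pinsker's inequality, $\MI(u_{N+1};V)\ge\frac v2\|\nabla_{x_{N+1}}P^{(N)}\|_1^2$. Taking expectations and using symmetry, the average of $\tau(1,x)$ over $x\sim\Ber(p)^M$ is $O(\log^{-3/2}n)$.

Now $\tau(1,x)$ depends only on the weight of $x$. By Markov's inequality it is $O(\log^{-3/2}n)$ on a set $\mathcal W$ of typical weights with binomial measure at least $0.9$. For a suitable constant $c_0>0$ and each $d\le c_0\sqrt{Mp}$, shifting the binomial law by $d$ changes it by at most $1/2$ in total variation. So $\mathcal W$ contains two weights that differ by $d$. Hence $\tau(0,x')=O(\log^{-3/2}n)$ for every $0/1$ vector $x'$ of weight at most $c_0\sqrt{Mp}$. Any typical $x$ is reached from a vector with weight in $\mathcal W$ by adding or subtracting $O(\log n)$ such vectors. Therefore $\tau(1,x)=O(\log^{-1/2}n)$.
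\end{proof}

Next we turn this weak estimate into a pointwise one. Put
\[
\rho=\sqrt\varepsilon\log^6n,\qquad K=\lceil10\log n\rceil,\qquad N_*=\lfloor n/\log^3n\rfloor,\qquad P_*=P^{(N_*)} .
\]
Note that $\rho\le1/2$ and $\sqrt v\rho\lesssim1/D$.

\begin{lemma}\label{lem:smooth}
Let $l\le K+1$. Let $x^1,\dots,x^l$ each have law $\Ber(p)^M$. They may depend on each other, but are independent of the noise rows. Then
\[
\E\big\|\big(|\nabla_{x^1}\cdots\nabla_{x^l}P_*|-\rho^lP_*\big)_+\big\|_1
\]
is negligible.
\end{lemma}

\begin{proof}
Form $K+1$ disjoint blocks of noise rows. Each block has $\lceil\rho^{-2}\log^2n\rceil$ pieces of the size in Lemma~\ref{lem:entropy}. This uses $O(n/\log^4n)$ rows.

Fix a typical $x$. If a piece has law $P$, then $\phi=\min(P,T_x^{-1}P)$ has mass $1-\frac12\|\nabla_xP\|_1$, and $P\ge\frac12(\phi+T_x\phi)$. So with probability $\|\phi\|_1$, the sum over the piece contains an independent fair coin times $(1,x)$. The law of a block is therefore a mixture of translates of the law of $\mathrm{Bin}(N',1/2)\cdot(1,x)$, where $N'$ counts the coins. By Lemma~\ref{lem:entropy} and independence of the pieces, $N'\ge\frac14\rho^{-2}\log^2n$ except with negligible probability.

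The binomial probabilities $\pi_j$ satisfy $|\pi_{j-1}-\pi_j|=\pi_j|2j-N'-1|/(N'-j+1)$. This is at most $\rho\pi_j$ when $|j-N'/2|\le\rho N'/10$. The other $j$ contribute $\exp(-\Omega(\rho^2N'))$ in total, which is negligible. The functional $P\mapsto\|(|\nabla_xP|-\rho P)_+\|_1$ is convex, translation invariant and at most $2$. So the law $P$ of a block satisfies $\nabla_xP=f+e$, where $|f|\le\rho P$ and $\E\|e\|_1$ is negligible.

Finally, $P_*$ is a convolution over the blocks and the unused rows. Apply $\nabla_{x^a}$ to block $a$, giving $f_a+e_a$. The term with all the $f_a$ is bounded by $\rho^lP_*$. The rest has norm at most $2^l\sum_a\|e_a\|_1$, and $2^l$ is polynomial in $n$.
\end{proof}

\paragraph{Moving the signal.}
Fix $r$ and put $\delta_i=\mu_r(i)-p$. For a light row define
\[
h_i=\sqrt v\sum_{j\le m}\beta_{rz_j}\chi_{ij},
\]
and put $h_i=0$ otherwise. Then $|h_i|=O(m\beta v)\le p/2$. Adding $u_i(1,x_i)$ to a sum, where $u_i$ has mean $\eta$, applies the operator $\Id+\eta\nabla_{x_i}$ to its law. The next lemma says that, in the presence of noise rows, we may replace the means $p+\delta_i$ by $p+h_i$.

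\begin{lemma}\label{lem:move}
Let $H$ contain each feature independently with some common probability, and let the noise rows be independent of $(z,X,H)$. Then
\[
\E\Big\|\prod_{i\in H}\big(\Id+(p+\delta_i)\nabla_{x_i}\big)P_*-\prod_{i\in H}\big(\Id+(p+h_i)\nabla_{x_i}\big)P_*\Big\|_1
\]
is small.
\end{lemma}

\begin{proof}
\emph{Step 1: interpolation.} Put $g_i=h_i-\delta_i$ and $\eta_i=p+\delta_i+\kappa g_i$, for $\kappa\in[0,1]$. We differentiate $\prod_{i\in H}(\Id+\eta_i\nabla_{x_i})P_*$ in $\kappa$, and use the identity
\[
\nabla=(\Id+\eta\nabla)\sum_{l=1}^K(-\eta)^{l-1}\nabla^l+(-\eta)^K\nabla^{K+1}.
\]
The operators $\Id+\eta_i\nabla_{x_i}$ commute and contract $\ell_1$. So the derivative has norm at most
\begin{equation}\label{eq:derivative}
\Big\|\sum_{i\in H}g_i\sum_{l=1}^K(-\eta_i)^{l-1}\nabla_{x_i}^lP_*\Big\|_1+\sum_i\|\nabla_{x_i}^{K+1}P_*\|_1 .
\end{equation}
By Lemma~\ref{lem:smooth}, the last sum has expectation $O(n^{-5})$.

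Let $\psi_l(x)\in L^2(P_*)$ be the ratio $\nabla_x^lP_*/P_*$, clipped to $[-\rho^l,\rho^l]$. By the same lemma, replacing $\nabla^l_{x_i}P_*$ by $\psi_l(x_i)P_*$ in \eqref{eq:derivative} has negligible expected cost. Then replacing $\eta_i$ by $p$ affects only the terms with $l\ge2$, and costs at most $4\rho^2\sum_i(|\delta_i|+|h_i|)^2$. We have
\begin{equation}\label{eq:energy}
\sum_i\delta_i^2=O(vn\beta),\qquad\E\sum_ih_i^2=O\Big(v\beta^2\sum_i(m+m^2\vartheta_i^2)\Big)=O(v\lambda),
\end{equation}
so the expected cost is $\lesssim1/D$. It remains to bound
\begin{equation}\label{eq:goal}
\E\Big\|\sum_{i\in H}g_i\Psi(x_i)\Big\|_{L^2(P_*)},\qquad\text{where }\Psi=\sum_{l=1}^K(-p)^{l-1}\psi_l,\quad|\Psi|\le2\rho .
\end{equation}
At negligible cost, we now use the formula for $h_i$ on all rows, light or not.

\emph{Step 2: $\Psi$ is almost linear.} Regard $\Psi$ as a function on $\{0,1\}^M$ with values in $L^2(P_*)$. Expand it as $\sum_S\hat\Psi_S\chi_S$, in the orthonormal basis $\chi_S=\prod_{j\in S}(x_j-p)/\sqrt v$ for $\Ber(p)^M$. Superscripts will restrict the degree $|S|$. We claim that
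\begin{equation}\label{eq:linear}
\E\|\Psi^{\ge2}\|^2=O(\rho^4).
\end{equation}
Since $|\Psi-\psi_1|\le2\rho^2$, it is enough to prove this for $\psi_1$. Draw $x,x'$ independently from $\Ber(p)^M$. Exchange their entries on a uniformly random set of coordinates, giving $x'',x'''$. Let
\[
\Gamma=\psi_1(x)+\psi_1(x')-\psi_1(x'')-\psi_1(x''').
\]
Averaging over these vectors,
\[
\E\|\Gamma\|^2=\sum_{S\neq\emptyset}\big(4-8\cdot2^{-|S|}\big)\|\hat\psi_{1,S}\|^2\ge2\|\psi_1^{\ge2}\|^2 .
\]
On the other hand $T_xT_{x'}=T_{x''}T_{x'''}$, and so
\[
\nabla_x+\nabla_{x'}-\nabla_{x''}-\nabla_{x'''}=\nabla_{x''}\nabla_{x'''}-\nabla_x\nabla_{x'} .
\]
By Lemma~\ref{lem:smooth}, $(|\Gamma|-2\rho^2)_+$ has negligible expected $L^1(P_*)$ norm. As $|\Gamma|\le2$, this proves \eqref{eq:linear}.

\emph{Step 3: cancellation.} Given $z$, $H$ and the noise rows, the terms in \eqref{eq:goal} are independent. By \eqref{eq:energy}, their fluctuation about the conditional mean contributes $O(\rho\sqrt{v(n\beta+\lambda)})\lesssim D^{-1/2}$.

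We bound the conditional mean in $L^2$ over $z$, with $H$ and the noise rows fixed. Let $\Pi_if=\E[f(x_i)\mid z]$. This sends $\chi_S$ to $\prod_{j\in S}\theta_i(z_j)$. These products are orthogonal, so $\|\Pi_if\|\le\vartheta_i^d\|f\|$ when $f$ has only degrees $d$ and higher. Put $\partial_j\Psi=\sum_{S\ni j}\hat\Psi_S\chi_{S\setminus j}$. Given $z$, the covariance of $\chi_{ij}$ and $\Psi(x_i)$ is $\omega_i(z_j)\Pi_i\partial_j\Psi$. Hence
\begin{equation}\label{eq:three}
\frac{\E[g_i\Psi(x_i)\mid z]}{\sqrt v}
=\Big(\sum_{j\le m}\beta_{rz_j}\theta_i(z_j)\Big)\Pi_i\Psi
+\sum_{j\le m}\beta_{rz_j}\omega_i(z_j)\Pi_i\partial_j\Psi
-\theta_i(r)\Pi_i\Psi .
\end{equation}
Let $\Sigma=\max_t|\sum_{i\in H}\theta_i(t)|$. Since $\sum_i\theta_i(t)=0$, we have $\E\Sigma^2=O(n\beta)$. Sum \eqref{eq:three} over $i\in H$ and split $\Psi$ by degree.
\begin{itemize}
\item In the first term, degree $0$ contributes $O(m\beta\Sigma\rho)$. The higher degrees contribute $O(m\beta\rho\sum_i\vartheta_i^2)=O(\lambda\rho)$.
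\item In the third term, degree $0$ contributes $O(\Sigma\rho)$. Degrees at least $2$ contribute $O(n\beta\|\Psi^{\ge2}\|)$.
\item In the second term, degrees at least $3$ contribute $O(\beta m\rho\sum_i\vartheta_i^2)=O(\lambda\rho)$. For degree $2$, use $\sum_j\|\partial_j\Psi^{=2}\|=O(\sqrt m\rho)$ and $\sum_i\vartheta_i\le n\sqrt\beta$. The contribution is $O(\sqrt{\lambda n\beta}\,\rho)$.
\item In degree $1$ of the second term, replace $\omega_i$ by $1$. As $\sum_{i\in H}(\omega_i(t)-1)=O(\Sigma/\sqrt v+n\beta)$ and $\beta\sqrt{m/v}\le1$, this costs $O((\Sigma+\lambda)\rho)$.
\end{itemize}
What is left is degree $1$ of the second and third terms, namely
\[
\sum_{j\le m}\hat\Psi_{\{j\}}f(z_j),\qquad f(t)=\sum_{i\in H}\big(\beta_{rt}-\theta_i(r)\theta_i(t)\big).
\]
Since $\sum_tw_tf(t)=0$, this has norm at most $2\rho\max_t|f(t)|$. By the definition of $\beta_{rt}$, the terms of $f(t)$ would sum to zero over all $i\in[n]$. So over the choice of $H$ we have $\E f(t)^2\le\sum_i\theta_i(r)^2\theta_i(t)^2=O(n\beta)$.

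Take expectations and use \eqref{eq:linear}. The conditional mean contributes $\lesssim\sqrt v(\rho\sqrt D+\rho^2D)\lesssim D^{-1/2}+\rho$ to \eqref{eq:goal}, which is small.
\end{proof}

The mixture need not have any pure noise features, but we can find noise rows inside the weak ones.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $P'$ be the law of $Y$ when the $u_i$ have means $p+h_i$. We first show that $\E\|P_r-P'\|_1$ is small.

At least $n/2$ features are \emph{weak}, in the sense that $\vartheta_i^2\le2\beta$. Fix one, and fix $z$. The density of $x_i$ with respect to $\Ber(p)^M$ is $\prod_j(1+\theta_i(z_j)\chi_{ij})$. Under $\Ber(p)^M$ the terms $\theta_i(z_j)\chi_{ij}$ are centered, have size $O(\sqrt{\beta/v})$, and have total variance $O(m\beta)$. By Bernstein's inequality, the density is at least $1/2$ outside a set of negligible measure. Also $|\delta_i|,|h_i|\le p/2$. So under either choice of the mean of $u_i$, and up to negligible total variation, the pair $(x_i,u_i)$ can be generated as follows. With probability $1/4$ it is flagged and drawn as a noise row, independently of $z$. Otherwise it is drawn from some residual law.

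Split $H$ into two halves by fair coins, and change the means from $p+\delta_i$ to $p+h_i$ one half at a time. While one half is changed, the other contains at least $N_*$ flagged rows, except with negligible probability. Use the first $N_*$ of them as the noise rows of Lemma~\ref{lem:move}. The remaining rows of that half add an independent summand whose law is the same before and after the change. This cannot increase the distance, and neither can forgetting the flags and the split. Two applications of Lemma~\ref{lem:move} show that $\E\|P_r-P'\|_1$ is small.

Now work on $\cG$, and put $t_i=h_i/v=O(m\beta)$. Then $b_r\cdot y=\sum_{i\in H}t_i(u_i-p)$. By Lemma~\ref{lem:moments}, its variance $\sum_{i\in H}vt_i^2$ under $P_0$ differs from $\alpha\|b_r\|^2$ by a small amount. Tilt the blank sample by $\exp(b_r\cdot y)$. The result has independent bits with means $p+h_i+O(vt_i^2)$. Its relative entropy from the law with means $p+h_i$ is $O(\sum vt_i^4)\lesssim D^{-2}$. The logarithm of the normalizing constant is $\frac12(1+O(m\beta))\sum vt_i^2$, at small distance from $\alpha\|b_r\|^2/2$. The tilt is a function of $Y$, so $\|P'-Q_r\|_1$ is small.
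\end{proof}

\paragraph{Exact clustering.}
The errors that prevent exact clustering have probability about $1/m$, which may be far below the accuracy of Lemma~\ref{lem:main}. We therefore apply that lemma separately to many groups of features.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Choose $r\neq s$ with $\Lambda_{rs}=\Lambda$. Let $R$ be a large constant, $L=\lceil\Lambda/R\rceil$ and $\alpha=1/L$. Assign the features independently and uniformly to groups $H_1,\dots,H_L$. Let $J$ be the first $\lceil m/\log^3m\rceil$ samples. Let $\cF$ consist of the groups, together with the samples and labels outside $J$.

Fix $j\in J$, and treat $A_j$ as a new sample added to the other $m-1$. A superscript $g$ will refer to the group $H_g$. Given the groups, the labels and the other samples, the vectors $Y^1,\dots,Y^L$ are independent and determine the Gram matrix. Put
\[
W_g=\log\frac{Q_r^g}{Q_s^g}=\sum_{l\ne j}(b_r-b_s)_l\Big(y^g-\frac\alpha2(b_r+b_s)\Big)_l,
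\]
and let $U_g$ be the same sum over $l\notin J$ only. Define the event
\[
E_j=\{z_j=r,\text{ and }U_g\le0\text{ for all }g\}.
\]
Given $\cF$, these events are independent and have a common probability $\pi$. Apply Lemma~\ref{lem:moments} to the samples outside $J$. Except for a negligible set of $\cF$, which we discard, the $U_g$ are independent and uniformly asymptotic to $N(R/2,R)$ when $z_j=r$. So $\pi=w_r(\Phi(-\sqrt R/2)+o(1))^L$. As $c<8$, a large enough $R$ gives
\begin{equation}\label{eq:many}
|J|\pi e^{-L}\ge m^{1-c/8-O(\log R/R)-o(1)}\to\infty .
\end{equation}

Given the labels, $W_g-U_g$ is a constant plus a sum of independent terms, one for each feature. Its mean and its variance are both $O(\lambda|J|/m)$. Hence $\Pr(W_g-U_g>1\mid z_j=r)=O(\log^{-2}m)$. Define
\[
d_j=\sum_g\ \sum_{Y^g:\,U_g\le0}\big(P_r^g(Y^g)-eP_s^g(Y^g)\big)_+ .
\]
Where $W_g\le1$ we have $Q_r^g\le eQ_s^g$. So each inner sum is at most
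\[
P_r^g(W_g-U_g>1)+\|P_r^g-Q_r^g\|_1+e\|P_s^g-Q_s^g\|_1 ,
\]
and it is also at most $1$. By Lemma~\ref{lem:main}, $\E d_j=o(1)$.

Consider the product over $g$ of the measures $\min(P_r^g,eP_s^g)1_{U_g\le0}$. It is at most $e^L\prod_gP_s^g$. It is also at most $\prod_gP_r^g1_{U_g\le0}$, and it has all but a fraction $O_R(d_j)$ of that measure's mass, because each $P_r^g(U_g\le0)$ is bounded below.

Let $S$ be the event that the algorithm succeeds. Let $S_j$ be the event that $z_j=s$ and the algorithm outputs the true partition with $j$ moved to cluster $r$. The comparison of measures above gives
\[
\Pr(S\cap E_j\mid\cF)\le\frac{w_r}{w_s}e^L\Pr(S_j\mid\cF)+O_R(\pi)\,\E[d_j\mid\cF].
\]
The events $S_j$ are disjoint, since every cluster has members outside $J$. The number of events $E_j$ that occur has conditional mean $|J|\pi$ and variance at most $|J|\pi$. Summing over $j$,
\[
|J|\pi\Pr(S\mid\cF)-\sqrt{|J|\pi}\le O(e^L)+O_R(\pi)\sum_{j\in J}\E[d_j\mid\cF].
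\]
Divide by $|J|\pi$, use \eqref{eq:many}, and average over $\cF$. This gives $\Pr(S)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
We first analyze \textsc{Centers}, writing $m$ for its number of samples. Condition on $z$, and let $B=(\beta_{z_jz_l})_{j,l}$. This matrix is feasible for the convex program. Write $\chi_i=\bar\chi_i+e_i$, where $\bar\chi_i=\E[\chi_i\mid z]$. Then
\[
\frac1n\sum_i\bar\chi_i\bar\chi_i^T=B,\qquad\frac1n\sum_i\E e_ie_i^T=\Id-\mathrm{diag}(B).
\]
Set $e_i$ to zero on rows that are not light, which has negligible effect. For a sign vector $a$, the variable $a\cdot e_i$ is then $O(m\sqrt v)$. Bernstein's inequality over this range shows that its subgaussian norm is $O(\sqrt m)$.

For sign vectors $a,a'$, it follows that the sums $\frac1n\sum_i(a\cdot e_i)(a'\cdot e_i)$ and $\frac1n\sum_i(a\cdot\bar\chi_i)(a'\cdot e_i)$ deviate from their means by $O(m\sqrt{m/n})$, except with probability $e^{-3m}$. For the second sum we used $\sum_i(a\cdot\bar\chi_i)^2=O(m^2n\beta)$ and $m\beta\le1$. A union bound gives
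\[
\max_{a,a'}a^T(G-\Id-B)a'=O(m\sqrt{m/n}),
\]
except with negligible probability. The projection property of $\hat B$ and Grothendieck's inequality now give
\[
\|\hat B-B\|_F^2\le\langle G-\Id-B,\hat B-B\rangle=O(\beta m\sqrt{m/n})=o(m^2\beta^2).
\]

The columns of $B$ are the vectors $b_r/\sqrt n$. Each occurs $\Theta(m)$ times, and their squared distances are $\Theta(m\beta^2)$. The $k$-means solution has cost $o(m^2\beta^2)$. So it mislabels $o(m)$ samples, and its centers $\hat b_r/\sqrt n$ satisfy $\|\hat b_r-b_r\|=o(\sqrt\lambda)$. They also satisfy $\|\hat b_r\|_\infty=O(\sqrt{\lambda/m})$, since the entries of $\hat B$ are at most $\beta_{\max}$ in absolute value.

Now let $j$ be the deleted sample, with label $r$. We have $\sqrt n(G_{lj})_{l\ne j}=y$, with $\alpha=1$. It can be assigned to $s\neq r$ only if
\[
(\hat b_r-\hat b_s)\cdot\big(y-\tfrac12(\hat b_r+\hat b_s)\big)\le0 .
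\]
Given the other samples, Lemma~\ref{lem:moments} shows that the left side has mean $(\frac12+o(1))\Lambda_{rs}$ and variance $(1+o(1))\Lambda_{rs}$. By Bernstein's inequality the event has probability at most $\exp(-(1-o(1))\Lambda_{rs}/8)=o(1/m)$. Take a union bound over $j$ and $s$. Each $\mathcal P_j$ is within $o(m)$ samples of the truth, so the numberings agree.
\end{proof}

\paragraph{Partial clustering.}
From now on the ordinary labels are uniform signs and $\alpha=1$. Then $\lambda=\Lambda/4$, and $b_\zeta=\zeta\sqrt{\lambda/m}\,z$ for $\zeta=\pm1$.

Let $\cD=\cD_{m,\nu,d}$ consist of the Gram matrix of $m$ ordinary and $\nu\le m\log n$ blank samples, together with the labels $z_1,\dots,z_d$. Put
\[
\bar z=\E[z\mid\cD],\qquad q=\|\bar z\|^2/m,\qquad\bar W=\sqrt{\lambda/m}\ \bar z\cdot y .
\]
We write $\Pr_0$, $\E_0$ and $\MI_0$ when the new sample is blank. Consider the conditions
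\begin{equation}\label{eq:pin}
\MI(z_{d+1};z_{d+2}\mid\cD)\to0,
\end{equation}
\begin{equation}\label{eq:blank}
\MI_0(z;Y\mid\cD)\to0 .
\end{equation}
By exchangeability, the quantity in \eqref{eq:pin} is the decrease in $\Ent(z_{d+1}\mid\cD_{m,\nu,d})$ when $d$ increases by one. So its sum over $d$ is at most $\log2$. The quantity in \eqref{eq:blank} is the decrease in $\Ent(z\mid\cD_{m,\nu,d})$ when $\nu$ increases by one. So its sum over $\nu$ is at most $m\log2$. This is the purpose of the blank samples: after enough of them, one more says almost nothing about the labels.

\begin{lemma}\label{lem:cavity}
Suppose that $\lambda$ has a finite limit and \eqref{eq:pin} holds. Let the new sample have a uniform label $\zeta=\pm1$.
\begin{itemize}
\item[(i)] The L\'evy distance between $N(\zeta\lambda q,\lambda q)$ and the law of $\bar W$ given $(\cD,\zeta)$ tends to $0$ in probability.
\item[(ii)] If \eqref{eq:blank} also holds, then $\E[\zeta\mid\cD,Y]-\tanh\bar W\to0$ in probability.
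\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:pin}, exchangeability and Pinsker's inequality, the covariance matrix of $z$ given $\cD$ has expected squared Frobenius norm $o(m^2)$. So if $z',z''$ are independent draws from the law of $z$ given $\cD$, then
\begin{equation}\label{eq:overlap}
(z'-\bar z)\cdot\bar z/m\to0,\qquad(z'-\bar z)\cdot(z''-\bar z)/m\to0
\end{equation}
in probability. In particular $z\cdot\bar z/m-q\to0$. Part (i) follows from Lemma~\ref{lem:moments} and the central limit theorem.

For (ii), fix $\zeta$. Let $\mathcal L_\zeta$ be the density of the law of $(\cD,Y)$ under label $\zeta$ with respect to $\Pr_0$. Put $W(z)=\sqrt{\lambda/m}\,z\cdot y$ and $\varphi(w)=\min(T,e^{\zeta w-\lambda/2})$, for a constant $T$. Lemma~\ref{lem:main} gives
\[
\mathcal L_\zeta\ge\E_0[\varphi(W(z))\mid\cD,Y]-o(1),
\]
with the error measured in $L^1(\Pr_0)$. By \eqref{eq:blank} and Pinsker's inequality, we may replace the right side by the average of $\varphi(W(z'))$ over a draw $z'$ that is independent of everything else given $\cD$.

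Use \eqref{eq:overlap} and the central limit theorem under $\Pr_0$. Given $\cD$, the variables $\bar W$, $W(z')-\bar W$ and $W(z'')-\bar W$ are asymptotically independent centered Gaussians. Their variances are $\lambda q$, $\lambda(1-q)$ and $\lambda(1-q)$. Define
\[
\bar\varphi=\E_Z\,\varphi\big(\bar W+\sqrt{\lambda(1-q)}\,Z\big).
\]
Then $\E_0[(\varphi(W(z'))-\bar\varphi)(\varphi(W(z''))-\bar\varphi)]\to0$. So the average over $z'$ is $\bar\varphi+o(1)$ in $L^2$, and $\mathcal L_\zeta\ge\bar\varphi-o(1)$ in $L^1$.

Now $\E_0\mathcal L_\zeta=1$, while $\E_0\bar\varphi\to1-\delta_T$, where $\delta_T\to0$ as $T\to\infty$. Hence $\E_0|\mathcal L_\zeta-\bar\varphi|\le\delta_T+o(1)$. As $\bar\varphi\le T$, the law under $\zeta$ is contiguous to $\Pr_0$. Letting $T\to\infty$ also shows that $\mathcal L_\zeta-e^{\zeta\bar W-\lambda q/2}\to0$ in probability. Finally, $\E[\zeta\mid\cD,Y]=(\mathcal L_+-\mathcal L_-)/(\mathcal L_++\mathcal L_-)$.
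\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
\emph{Lower bound.} Treat the last sample as new, with label $\zeta$. By averaging, choose $\nu\le(m-1)\log n$ and $d\in[\sqrt m,2\sqrt m]$ so that $\cD=\cD_{m-1,\nu,d}$ satisfies \eqref{eq:pin} and \eqref{eq:blank}. Extra data can only increase the second moment of a conditional expectation, and the unrevealed labels are exchangeable. So Lemma~\ref{lem:cavity} and concavity give
\[
\E q\le\E\big(\E[\zeta\mid\cD,Y]\big)^2+o(1)=\E F(\lambda q)+o(1)\le F(\lambda_0\E q)+o(1).
\]
Therefore $\limsup\E q\le q_*(\lambda_0)$. By the same lemma, the least probability of misjudging $\zeta$ from $(\cD,Y)$ is
\[
\E\,\frac{1-|\tanh\bar W|}2+o(1)=\E\,\Phi(-\sqrt{\lambda q})+o(1)\ge\Phi\big(-\sqrt{\lambda_0q_*(\lambda_0)}\big)-o(1).
\]
Here we used that $\Phi(-\sqrt\gamma)$ is convex and decreasing in $\gamma$.

Given an invariant algorithm, run it on the ordinary samples in random order. Choose the overall sign of its output by majority agreement with the $d$ revealed labels. This misjudges $\zeta$ with probability at most its expected error plus $O(d^{-1/2})$, and the lower bound follows.

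\emph{Upper bound.} The error is always at most $1/2$, so assume $\lambda_0>1$. Fix a sufficiently small $\eta>0$, and put $\lambda'=(1-\sqrt\eta)\lambda_0>1$ and $q'=q_*(\lambda')$. We first allow some revealed labels, and then remove them.

Take $\cD=\cD_{m',0,d}$, where $m'$ is within $\sqrt m$ of $(1-\sqrt\eta)m$ and $d$ is within $\sqrt m$ of $\eta(1-\sqrt\eta)m$. By averaging, choose them so that \eqref{eq:pin} holds and $\E\bar z_{d+1}^2$ increases by $o(1)$ when one ordinary sample is added. Let $q^+$ be the value of $q$ after that sample is added. Orthogonality of martingale increments gives $\E|q^+-q|\to0$.

Let $\bar\zeta=\E[\zeta\mid\cD,Y]$. By Lemma~\ref{lem:cavity}(i),
\[
\E[\bar\zeta^2\mid\cD]\ge\E[2\zeta\tanh\bar W-\tanh^2\bar W\mid\cD]=F(\lambda'q)+o(1).
\]
For any continuous $f\ge0$, exchangeability gives
\[
\E[q^+f(q^+)]=\E[(\eta+(1-\eta)\bar\zeta^2)f(q^+)]+o(1).
\]
Replace $q^+$ by $q$, and take $f(q)=(\eta+(1-\eta)F(\lambda'q)-q)_+$. The last two displays give $\E f(q)^2\to0$. On $[0,q']$ we have $f\ge\eta(1-q')>0$, so $q>q'$ with probability $1-o(1)$. Thus the sign of $\bar W$ misjudges $\zeta$ with probability at most $\Phi(-\sqrt{\lambda'q'})+o(1)$. The Bayes rule does at least as well. By exchangeability, the vector of signs of $\E[z\mid\cD_{m'+1,0,d}]$ has expected error at most this quantity.

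An invariant algorithm can compute this sign vector for each of the $2^d$ guesses of the revealed labels. It chooses among these candidates with the $(1+o(1))\sqrt\eta\,m$ unused samples. Put $m''=m'+1$. For a candidate $a$ and an unused sample, Lemma~\ref{lem:moments} and the central limit theorem show that $\exp(-(a\cdot y)^2/m'')$ has conditional mean
\[
3^{-1/2}\exp\big(-\lambda'(a\cdot z/m'')^2/3\big)+o(1).
\]
By Hoeffding's inequality, with probability $1-o(1)$ all the empirical means are accurate to $O(\eta^{1/4})$. The candidate with the smallest empirical mean therefore has $|a\cdot z|/m''$ within $O(\eta^{1/8})$ of the best candidate's. Output it, and label the unused samples arbitrarily. Letting $\eta\to0$ completes the proof.
\end{proof}

\end{document}
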